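# Predecessors of weakly acyclic diagrams: A trichotomy for fixed-length relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly acyclic diagrams (WADs) extend ordered binary decision diagrams to some infinite languages. Their main operation in symbolic verification is Pre, which computes the predecessors of a language under a regular length-preserving relation. It is exponential in general, and polynomial under a sufficient condition called pre-compatibility. We determine exactly which fixed relations admit a polynomial Pre. For every such relation, either Pre is computable in polynomial time on all WADs, or it maps some finite languages with $n$ states to languages with $2^{n^{1-o(1)}}$ states. On arbitrary deterministic automata the first case splits in two: the worst-case size is polynomial if the relation is finite-valued, and $2^{\Theta(\sqrt{n\log n})}$ otherwise. The classification is decidable. The $o(1)$ cannot be removed: we give a relation whose blow-up on WADs is $2^{n^{1-o(1)}}$ and yet $2^{o(n)}$.

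## 1 Introduction

Blondin, Cadilhac, Cui, Czerner, Esparza and Schulz [3] proposed weakly acyclic diagrams as a data structure for infinite-state model checking. A WAD stores minimal deterministic finite automata (DFAs) whose only cycles are self-loops. Boolean operations on WADs take polynomial time. The costly operation is

$$\mathrm{Pre}_R(L)=\{x : (x,v)\in R \text{ for some } v\in L\},$$

where $R\subseteq(\Sigma\times\Sigma)^*$ is a regular fixed-length relation. Two algorithms for it appear in [3]. The general one is exponential. The other is polynomial, but needs $R$ and $L$ to be *pre-compatible*: each input letter must leave at most one viable output letter. A relation that is pre-compatible with every language is a partial function.

In backward reachability, $R$ describes the system and stays the same while $L$ changes. It is therefore natural to fix $R$ and ask how far the polynomial bound extends. We answer this question for every $R$.

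Let $\mathrm{sc}(L)$ be the number of states of the minimal DFA of $L$. Let $f_R^{\rm fin}(n)\le f_R^{\rm wa}(n)\le f_R^{\rm all}(n)$ be the maxima of $\mathrm{sc}(\mathrm{Pre}_R(L))$ over the finite, weakly acyclic and regular languages $L$ with $\mathrm{sc}(L)\le n$. The relation $R$ is *finite-valued* if the number of words $v$ with $(x,v)\in R$ is bounded independently of $x$. A *register* is a finite pattern in $R$ that allows one bit to be stored and retained (Definition 5). Throughout, constants may depend on $R$ and $\Sigma$.

**Theorem 1.** *Every regular fixed-length relation $R$ belongs to exactly one of the following classes, and its class can be computed from a transducer for $R$.*

| class | condition on $R$ | $f^{\rm fin}_R$ and $f^{\rm wa}_R$ | $f^{\rm all}_R$ |
|---|---|---|---|
| 1 | finite-valued | $n^{O(1)}$ | $n^{O(1)}$ |
| 2 | not finite-valued, no register | $n^{O(1)}$ | $2^{\Theta(\sqrt{n\log n})}$ |
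| 3 | has a register | $2^{n^{1-o(1)}}$ | $2^{n^{1-o(1)}}$ |

*In class 3, all three functions lie between $2^{n/2^{O(\sqrt{\log n})}}$ and $2^{O(n)}$. For fixed $R$ in class 1 or 2, the minimal DFA of $\mathrm{Pre}_R(L)$ can be computed in polynomial time from a weakly acyclic DFA for $L$.*

Hence, the absence of a register is the weakest condition on $R$ that makes Pre polynomial on all WADs. The lower bound of class 3 uses finite languages, so it persists when the result is promised to be weakly acyclic. Class 2 consists precisely of the relations that are polynomial on WADs but not on general DFAs. Successors are covered by applying the theorem to $R^{-1}$.

The loss in the exponent of class 3 comes from sets without three-term arithmetic progressions. Some loss is unavoidable.

**Theorem 2.** *There is a relation $R_*$ of class 3 over three letters, itself a weakly acyclic language, such that $f^{\rm wa}_{R_*}(n)=2^{o(n)}$.*

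**Related work.** The closest results we know of concern individual operations. Fleischer and Shallit [8] proved that extracting the lexicographically smallest words of each length costs $2^{\Theta(\sqrt{n\log n})}$ states. This is the prototype of class 2, and their upper bound follows from Theorem 1. The same growth rate governs unary determinization [6]. Exponential lower bounds are known for Hamming neighbourhoods [12] and for several operations on decision diagrams [11].

Davies [7] and Caron et al. [5] give a general method to find worst-case inputs for many operations, using alphabets that grow with $n$. Baburin and Cotterell [1] show that estimating the determinization blow-up of one given automaton is PSPACE-hard. Cadilhac, Carton and Paperman [4] decide whether a functional transducer preserves certain classes of languages, which concerns the class of the result rather than its size. We are not aware of an earlier classification of growth rates over all fixed-length relations.

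We use the ambiguity criterion of Weber and Seidl [17], Behrend's construction [2], the Ruzsa–Szemerédi theorem [13], and the argument of Morse and Hedlund [10] on words with few factors. Our factorization of least words into boundedly many almost periodic pieces is in the spirit of Shirshov's height theorem [15].

**Structure of the paper.** Section 2 fixes notation and Section 3 introduces registers. Sections 4 and 5 prove the lower and upper bounds of Theorem 1. Section 6 proves Theorem 2, Section 7 classifies some concrete relations, and Section 8 concludes. Routine proofs appear in the appendix.

## 2 Residuals and summaries

DFAs are complete. A DFA is *weakly acyclic* if each of its strongly connected components has one state, and a language is weakly acyclic if its minimal DFA is. Finite languages are weakly acyclic. For $0\le s\le t\le|x|$, we write $x[s,t]$ for the factor of $x$ formed by letters $s+1,\dots,t$. The residual of $L$ by $w$ is $L^w=\{w':ww'\in L\}$.

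Fix $R$. Let $P$ be its finite set of residuals $R^{(x,u)}$, and let $\Lambda$ be the finite set of unions of elements of $P$, including $\emptyset$. For $\lambda\in\Lambda$, a word $y$ and $V\subseteq\Sigma^{|y|}$, let

$$\lambda\cdot(y,V)=\bigcup_{v\in V}\lambda^{(y,v)}\in\Lambda .$$

This operation is monotone in $\lambda$ and $V$, distributes over unions, and satisfies $(\lambda\cdot(y,V))\cdot(y',V')=\lambda\cdot(yy',VV')$. It depends on $(y,V)$ only through the *profile*

$$\mathrm{prof}(y,V)=\{(r,r^{(y,v)}):r\in P,\ v\in V\}\subseteq P^2 .$$

A residual $p\in P$ is *abundant* if, for every $k$, there are a word $x$ and $k$ distinct words $u$ with $R^{(x,u)}=p$. Fix $\kappa\ge1$ such that, for each non-abundant $p$ and each $x$, there are at most $\kappa$ such words $u$. The relation $R$ is finite-valued iff no nonempty residual is abundant. The next lemma restates a result of [17]; see the appendix.

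**Lemma 3.** *Abundance is decidable. If $p$ is abundant, then there are pairs $(x',u')$ and $(x'',u'')$, and words $g,g_1,g_2,g_3$ of equal length with $g_1\ne g_2$, such that*

$$R^{(x'g^{a+1+b}x'',\;u'g_1^ag_2g_3^bu'')}=p\qquad\text{for all } a,b\ge0 .$$

Let $\mathcal A=(Q,\Sigma,\delta,q_0,F)$ be a DFA for $L$ with at most $n$ states. Let $V_{q,q'}$ be the set of words that lead from $q$ to $q'$, restricted to the length required by the context. We abbreviate $\lambda\cdot(y,V_{q,q'})$ by $\lambda\langle y\rangle_{q,q'}$. Then

$$\lambda\langle yy'\rangle_{q,q''}=\bigcup_{q'\in Q}\big(\lambda\langle y\rangle_{q,q'}\big)\langle y'\rangle_{q',q''}.\tag{1}$$

The *summary* of a word $x$ is the map $c_x\colon Q\to\Lambda$ given by $c_x(q)=R\langle x\rangle_{q_0,q}$. By (1), $c_{xy}$ is determined by $c_x$ and $y$, and

$$c_x(q)\langle y\rangle_{q,q'}\subseteq c_{xy}(q').\tag{2}$$

Moreover, $x\in\mathrm{Pre}_R(L)$ iff $\varepsilon\in c_x(q)$ for some $q\in F$. So the summaries are the states of a DFA for $\mathrm{Pre}_R(L)$, and $f_R^{\rm all}(n)\le|\Lambda|^n$.

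**Lemma 4.** *For all words $x,y$, the sequence $(c_{xy^k})_{k\ge0}$ takes at most $\tau$ values, where $\tau=2^{O(\sqrt{n\log n})}$ in general, and $\tau=O(n^2)$ if $\mathcal A$ is weakly acyclic.*

*Proof.* Consider the graph on $P\times Q$ with an edge from $(r,q)$ to $(r^{(y,v)},\delta(q,v))$ for each $v\in\Sigma^{|y|}$. Let $M$ be its Boolean adjacency matrix, of order $\nu\le|P|n$. The summary $c_{xy^k}$ is determined by $x$ and $M^k$.

It is classical that $M^{k+\pi}=M^k$ for all $k>(\nu-1)^2$, where $\pi$ is the least common multiple of the periods of the strongly connected components that contain a cycle [14]. So there are at most $\nu^2+\pi$ values. The periods sum to at most $\nu$, and hence $\pi=2^{O(\sqrt{\nu\log\nu})}$ by Landau's theorem [9]. If $\mathcal A$ is weakly acyclic, each component lies within some $P\times\{q\}$, so $\pi$ divides $|P|!$. ∎

## 3 Registers

The pattern below has three phases. It *idles* along $I$, *writes* an input bit along $W$, and *keeps* this bit along $K$.

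**Definition 5.** A *register* of $R$ consists of

- words $y_0,y_1,v_0,v_1$ of a common length $\ell$, where we let $I=\{v_0,v_1\}$;
- sets $W,K\subseteq\Sigma^\ell$;
- $p\in P$ and $\alpha,\beta_0,\beta_1\in\Lambda$ with $p\subseteq\alpha$ and $\beta_1\not\subseteq\beta_0$,

such that, for both $\sigma\in\{0,1\}$:

- **(R1)** $p^{(y_\sigma,v_\sigma)}=p$ and $\alpha\cdot(y_\sigma,I)\subseteq\alpha$;
- **(R2)** $\beta_1\subseteq p\cdot(y_1,W)$ and $\alpha\cdot(y_0,W)\subseteq\beta_0$;
- **(R3)** $\beta_1\subseteq\beta_1\cdot(y_\sigma,K)$ and $\beta_0\cdot(y_\sigma,K)\subseteq\beta_0$;
- **(R4)** either $I\cap W=\emptyset$, or $v_0\ne v_1$ and $p$ is abundant.

Note that (R2) forces $y_0\neq y_1$, and so $\ell\ge1$. Condition (R4) lets a small DFA for $L$ address many bits separately. It cannot be dropped, as the identity relation satisfies (R1)–(R3).

**Proposition 6.** *It is decidable whether $R$ has a register.*

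The proof is in the appendix. Given a register, fix $(z,z')\in\beta_1\setminus\beta_0$. For a bit string $e=e_1\cdots e_k$, write $y_e=y_{e_1}\cdots y_{e_k}$.

**Lemma 7.** *Let $R^{(x_0,u_0)}=p$ and $e\in\{0,1\}^{a+1+b}$. We have $x_0y_ez\in\mathrm{Pre}_R(u_0I^aWK^bz')$ iff $e_{a+1}=1$.*

*Proof.* The membership holds iff $(z,z')\in p\cdot(y_e,I^aWK^b)$. By (R1), the value obtained after the first $a$ blocks lies between $p$ and $\alpha$. By (R2) and (R3), the final value contains $\beta_1$ if $e_{a+1}=1$, and is contained in $\beta_0$ otherwise. ∎

## 4 Lower bounds

### 4.1 Relations with a register

**Proposition 8.** *If $R$ has a register, then $f^{\rm fin}_R(n)\ge2^{n/2^{O(\sqrt{\log n})}}$. If the register satisfies $I\cap W=\emptyset$, then $f^{\rm fin}_R(n)=2^{\Theta(n)}$.*

*Proof.* Let $m\geq 1$. We construct finite languages $L$ with $\mathrm{sc}(L)=O(m)$.

*Case 1: $I\cap W=\emptyset$.* Choose $(x_0,u_0)$ with $R^{(x_0,u_0)}=p$, and let

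$$L=\bigcup_{0\le a<m}u_0\,I^a\,W\,K^m\,z'.$$

A DFA for $L$ reads $u_0$ and then follows a chain of $m$ copies of the trie of $I\cup W$. Words of $I$ lead to the next copy. Words of $W$ lead to the start of a single chain for $K^mz'$. This takes $O(m)$ states.

Let $e\in\{0,1\}^m$ and $a<m$. Only the $a$-th term of $L$ has words of the same length as $x_0y_e\,y_0^{a+1}z$. By Lemma 7, this word is in $\mathrm{Pre}_R(L)$ iff $e_{a+1}=1$. So the $2^m$ words $x_0y_e$ have distinct residuals.

*Case 2: $v_0\ne v_1$ and $p$ is abundant.* Take the words of Lemma 3. We normalize them in two ways.

First, replacing $(g,g_1,g_2,g_3)$ by $(g^\ell,g_1^\ell,g_2g_3^{\ell-1},g_3^\ell)$, we may assume $|g|=\theta\ell$ for an integer $\theta\ge1$. Second, by (R1), we may append $(y_\sigma,v_\sigma)$ to $(x'',u'')$. As $v_0\neq v_1$, we may thus assume that $u''$ is not a prefix of the infinite word $g_3^\omega$.

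By [2], there is a set $B\subseteq[0..m-1]$ with $|B|\ge m/2^{O(\sqrt{\log m})}$ such that $a+c=2b$ implies $a=b=c$ for all $a,b,c\in B$. Let

$$L=\bigcup_{a,b\in B}u'\,g_1^{m-1-a}g_2\;g_3^{\,b}u''\;I^{\theta b}\,W\,K^{\theta m}z'.$$

Let us bound $\mathrm{sc}(L)$. Since $g_1\ne g_2$, the set $\{u'g_1^{m-1-a}g_2:a\in B\}$ is prefix-free. Its trie has $O(m)$ nodes, and we merge its leaves into one state. To this state we attach the trie of $\{g_3^bu'':b\in B\}$, which also has $O(m)$ nodes. This set is prefix-free because $g_3^bu''$ first departs from $g_3^\omega$ at position $b|g|+i$, for a constant $i\le|u''|$. Finally, we take one chain for $I^{\theta(m-1)}WK^{\theta m}z'$, and identify leaf $b$ with the state that is $\theta b$ blocks before $W$. The result is a DFA for $L$ with $O(m)$ states.

For $e\in\{0,1\}^{\theta m}$ and $c\in B$, consider the word

$$x'g^mx''\,y_e\;y_0^{\theta c+1}z .$$

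Its length is $C+c\theta\ell$, where $C=|u'u''z'|+(2\theta m+1)\ell$. The words in term $(a,b)$ of $L$ have length $C+(2b-a)\theta\ell$. These lengths agree only if $a=b=c$.

For that term, Lemma 3 shows that $(x'g^mx'',\,u'g_1^{m-1-c}g_2g_3^cu'')$ leads from $R$ to $p$. By Lemma 7, the displayed word is in $\mathrm{Pre}_R(L)$ iff $e_{\theta c+1}=1$. So the words $x'g^mx''y_e$ have at least $2^{|B|}$ distinct residuals. ∎

### 4.2 Relations that are not finite-valued

**Proposition 9.** *If $R$ is not finite-valued, then $f_R^{\rm all}(n)\ge2^{\Omega(\sqrt{n\log n})}$.*

*Proof.* We use cycles of prime lengths, as in [6,8]. Apply Lemma 3 to a nonempty abundant residual, and append a pair from that residual to $(x'',u'')$. All pairs displayed in the lemma now belong to $R$. Let $m_0,\dots,m_{k-1}$ be the first $k$ primes, and let

$$L=\bigcup_{0\le a<k}u'g_1^ag_2\,(g_3^{m_a})^*u''.$$

Write $u''=u_1u_2$, where $u_1$ is the longest common prefix of $u''$ and $g_3^\omega$. Then $(g_3^{m_a})^*u''=u_1\gamma^*u_2$ for a conjugate $\gamma$ of $g_3^{m_a}$, and $u_2$ does not begin with the first letter of $\gamma$. This language has a DFA with $O(m_a)$ states. Since $g_1\ne g_2$, we get $\mathrm{sc}(L)=O(\sum_am_a)=O(k^2\log k)$.

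The word $x'g^ix''$ is related to every word of $L$ that has its length. So, for $i\ge k$, it lies in $\mathrm{Pre}_R(L)$ iff $i\equiv a+1\pmod{m_a}$ for some $a$. By the Chinese remainder theorem, this set of integers has least period $\prod_am_a$. A DFA for $\mathrm{Pre}_R(L)$ thus needs at least $\prod_am_a=2^{\Omega(k\log k)}$ states. Taking $k=\Theta(\sqrt{n/\log n})$ gives the bound. ∎

## 5 Upper bounds

We show that a relation without a register has few summaries. Fix an order on $\Sigma$. A word $x$ is *least* if it is the lexicographically smallest among the shortest words with summary $c_x$. There are as many least words as summaries.

### 5.1 The structure of least words

By Ramsey's theorem, there is $d$ such that every colouring of the two-element subsets of $[1..d]$ with $|\Lambda|^4$ colours has a homogeneous set of size $2\kappa+3$. Let $\rho=|\Lambda|^2+d$. Both constants depend on $R$ only.

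A word $f$ is *pinned* if there is $H\subseteq Q^2$ with $|H|\le\rho$ such that no lexicographically smaller word $f'$ of the same length satisfies

$$\mathrm{prof}(f',V_{q,q'})=\mathrm{prof}(f,V_{q,q'})\quad\text{for all }(q,q')\in H.$$

A pinned word is determined by its length and by at most $\rho$ triples, each formed by two states and a profile. So the number of pinned words of any given length is at most

$$N=\big(1+n^2\,2^{|P|^2}\big)^\rho=n^{O(1)}.$$

The following lemma is the core of the upper bound.

**Lemma 10.** *If some least word has $d$ non-overlapping factors that are not pinned, then $R$ has a register.*

*Proof.* Let $x$ be the word, and let the factors be $x[s_j,t_j]$, where $s_1<t_1\le s_2<\dots\le s_d<t_d$. We call these positions *cut points*. Each factor will provide one bit and an output word that detects it. We choose the bits from right to left, so that changing one bit does not disturb the detection of the others.

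*Step 1: live pairs.* A pair $(\beta,\beta')\in\Lambda^2$ is *live at $t$* if, for some states $q,q'$,

$$\beta\langle x[t,|x|]\rangle_{q,q'}\not\subseteq\beta'\langle x[t,|x|]\rangle_{q,q'}.$$

In particular, a live pair satisfies $\beta\not\subseteq\beta'$. Let $s\le t$, and let $(\beta,\beta')$ be live at $s$. By (1), there is $(q,q')\in Q^2$ such that

$$\big(\beta\langle x[s,t]\rangle_{q,q'},\ \beta'\langle x[s,t]\rangle_{q,q'}\big)$$

is live at $t$. Choose one such $(q,q')$ for each pair that is live at $s$, and let $G(s,t)$ be the set of these choices. We have $|G(s,t)|\le|\Lambda|^2$.

*Step 2: the bits.* For $j=d,d-1,\dots,1$, we define a word $w_j\in\Sigma^{|x|}$, and we write $q_j(t)=\delta(q_0,w_j[0,t])$. Suppose that $w_h$ is defined for all $h>j$. Let

$$H_j=G(s_j,t_j)\cup\{(q_h(s_j),q_h(t_j)):h>j\}.$$

We have $|H_j|\le\rho$, and $x[s_j,t_j]$ is not pinned. So a smaller word of the same length has the same profiles on all pairs of $H_j$. Substituting it for $x[s_j,t_j]$ changes the summary, because $x$ is least.

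Name $x$ and the modified word $x_j^0$ and $x_j^1$, in such a way that $c_{x_j^1}(q)\not\subseteq c_{x_j^0}(q)$ for some state $q$. Let $f_j^\sigma=x_j^\sigma[s_j,t_j]$. By construction,

$$\mathrm{prof}(f_j^0,V_{q',q''})=\mathrm{prof}(f_j^1,V_{q',q''})\quad\text{for all }(q',q'')\in H_j.\tag{3}$$

Choose $w_j\in V_{q_0,q}$ such that $R^{(x_j^1,w_j)}\not\subseteq c_{x_j^0}(q)$.

*Step 3: before and after bit $j$.* For $t\le s_j$, let

$$p_j(t)=R^{(x[0,t],\,w_j[0,t])}\qquad\text{and}\qquad\alpha_j(t)=c_{x[0,t]}(q_j(t)).$$

We have $p_j(t)\subseteq\alpha_j(t)$. At position $t_j$, let

$$\beta_j^1(t_j)=R^{(x_j^1[0,t_j],\,w_j[0,t_j])}\qquad\text{and}\qquad\beta_j^0(t_j)=c_{x_j^0[0,t_j]}(q_j(t_j)).$$

The pair $(\beta_j^1(t_j),\beta_j^0(t_j))$ is live at $t_j$. Indeed, applying $\langle x[t_j,|x|]\rangle_{q_j(t_j),q}$ turns its first component into a superset of $R^{(x_j^1,w_j)}$, and, by (2), its second component into a subset of $c_{x_j^0}(q)$. In particular,

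$$\beta_j^1(t_j)\not\subseteq\beta_j^0(t_j).\tag{4}$$

We propagate this pair to all later cut points. For consecutive cut points $s\le t$, we use the element $(q',q'')\in G(s,t)$ chosen for $(\beta_j^1(s),\beta_j^0(s))$, and set $\beta_j^\sigma(t)=\beta_j^\sigma(s)\langle x[s,t]\rangle_{q',q''}$. We call $V_{q',q''}$ the *carrier* of $j$ on $[s,t]$. All the pairs obtained are live.

*Step 4: five indices.* Give the set $\{i,j\}$, where $i<j$, the colour

$$\big(p_j(t_i),\ \alpha_j(t_i),\ \beta_i^1(t_j),\ \beta_i^0(t_j)\big).$$

Let $i_1<\dots<i_{2\kappa+3}$ be homogeneous, of colour $(p,\alpha,\beta_1,\beta_0)$. Then $p\subseteq\alpha$ and $\beta_1\not\subseteq\beta_0$.

Set $a=i_1$ and $b=i_2$. We choose $j<h$ among the $\kappa+1$ indices $i_3,i_5,\dots,i_{2\kappa+3}$. If $p$ is abundant, any choice will do. Otherwise, note that $R^{(x[0,t_b],\,w_i[0,t_b])}=p$ for each of these indices $i$. By definition of $\kappa$, we can then choose $j<h$ with $w_j[0,t_b]=w_h[0,t_b]$. In both cases, let $k$ be an element of the homogeneous set with $j<k<h$.

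Let $y_\sigma=x_j^\sigma[t_b,t_k]$. One of $y_0,y_1$ equals $x[t_b,t_k]$, and they differ only within $[s_j,t_j]$. We obtain $I$ from index $h$, $W$ from index $j$, and $K$ from index $a$.

*Condition (R1).* Let $V=V_{q_h(s_j),q_h(t_j)}$. The word $w_h[s_j,t_j]\in V$ witnesses that $(p_h(s_j),p_h(t_j))\in\mathrm{prof}(x[s_j,t_j],V)$. By (3), for each $\sigma$ there is $o_\sigma\in V$ with $p_h(s_j)^{(f_j^\sigma,o_\sigma)}=p_h(t_j)$. Let

$$v_\sigma=w_h[t_b,s_j]\;o_\sigma\;w_h[t_j,t_k].$$

Since $p_h(t_b)=p_h(t_k)=p$, we have $p^{(y_\sigma,v_\sigma)}=p$. Further, $I$ is contained in $I'=w_h[t_b,s_j]\,V\,w_h[t_j,t_k]$, which is contained in $V_{q_h(t_b),q_h(t_k)}$. By (3) and (2),

$$\alpha\cdot(y_\sigma,I)\subseteq\alpha\cdot(y_\sigma,I')=\alpha_h(t_b)\cdot(x[t_b,t_k],I')\subseteq\alpha_h(t_k)=\alpha .$$

*Condition (R2).* Let $W$ be $w_j[t_b,t_j]$ followed by the carriers of $j$ from $t_j$ to $t_k$. We have $p=p_j(t_b)$ and $\alpha=\alpha_j(t_b)$. With output $w_j[t_b,t_j]$, the input $x_j^1[t_b,t_j]$ takes $p$ to $\beta_j^1(t_j)$. By (2), the input $x_j^0[t_b,t_j]$ takes $\alpha$ to a subset of $\beta_j^0(t_j)$. The carriers then take $\beta_j^\sigma(t_j)$ to $\beta_j^\sigma(t_k)=\beta_\sigma$.

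*Condition (R3).* Let $K$ be the concatenation of the carriers of $a$ from $t_b$ to $t_k$. On input $x[t_b,t_k]$, it takes $\beta_\sigma=\beta_a^\sigma(t_b)$ to $\beta_a^\sigma(t_k)=\beta_\sigma$. The carrier on $[s_j,t_j]$ comes from $G(s_j,t_j)\subseteq H_j$. By (3), the same therefore holds on both inputs $y_0$ and $y_1$.

*Condition (R4).* Suppose that $v_\sigma\in W$ for some $\sigma$. Then $w_j[t_b,s_j]=w_h[t_b,s_j]$ and $w_j[s_j,t_j]=o_\sigma$. Since $p_j(t_b)=p_h(t_b)$, it follows that $p_j(s_j)=p_h(s_j)$.

Assume first that $v_0=v_1$, that is, $o_0=o_1$. Then $R^{(x_j^0[0,t_j],\,w_j[0,t_j])}$ and $\beta_j^1(t_j)$ both equal $p_h(t_j)$. The former is a subset of $\beta_j^0(t_j)$, which contradicts (4).

Assume next that $p$ is not abundant. By the choice of $j$ and $h$, we get $w_j[0,s_j]=w_h[0,s_j]$, and so $q_j(s_j)=q_h(s_j)$. As $o_\sigma\in V$, we also get $q_j(t_j)=q_h(t_j)$. By (3) and (2),

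$$\beta_j^1(t_j)\subseteq\alpha_j(s_j)\cdot(f_j^1,V)=\alpha_j(s_j)\cdot(f_j^0,V)\subseteq\beta_j^0(t_j),$$

which again contradicts (4). Hence $v_0\ne v_1$ and $p$ is abundant. ∎

### 5.2 Counting summaries

We need a finite form of the Morse–Hedlund theorem [10], proved in the appendix.

**Lemma 11.** *A word with at most $N$ distinct factors of each length has the form $uy^kz$, where $|u|\le N$, $1\le|y|\le N$ and $|z|\le2N$.*

**Proposition 12.** *If $R$ has no register, then there are at most $(n\tau)^{O(1)}$ summaries, where $\tau$ is the bound of Lemma 4.*

*Proof.* Call a word *tame* if all of its factors are pinned. Let $x$ be least. Remove its longest tame prefix and the next letter, and repeat. Unless the remaining word is tame, the removed part contains a factor that is not pinned. By Lemma 10, $x$ thus consists of at most $d$ tame words separated by single letters.

A tame word has at most $N$ factors of each length, so it has the form $uy^kz$ of Lemma 11. Within $x$, we must have $k<\tau$. Otherwise, Lemma 4 would let us delete some copies of $y$ without changing the summary. Hence $|x|\le\mu$, where $\mu=d(N(\tau+3)+1)$.

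Tame words are pinned, so there are at most $(\mu+1)N$ of them of length at most $\mu$. This leaves at most $d\,(|\Sigma|(\mu+1)N)^d$ least words. ∎

*Proof of Theorem 1.* Let $R$ be finite-valued. For each $x$, at most $\kappa|P|$ words $u$ satisfy $R^{(x,u)}\ne\emptyset$. So $c_x(q)\neq\emptyset$ for at most $\kappa|P|$ states $q$, and there are $n^{O(1)}$ summaries. By Proposition 8, $R$ has no register. Thus, the three classes partition the relations.

The bounds for class 2 follow from Propositions 9 and 12 and Lemma 4. Those for class 3 follow from Proposition 8 and $f_R^{\rm all}(n)\le|\Lambda|^n$. The class is computable by Lemma 3 and Proposition 6.

For the algorithm, we explore the reachable summaries using (1), and minimize the resulting DFA. In classes 1 and 2, this takes polynomial time when $\mathcal A$ is weakly acyclic. ∎

The minimal DFA reveals whether $\mathrm{Pre}_R(L)$ is weakly acyclic. If it is, its states can be inserted bottom-up into the diagram.

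The conclusion of [3] asks about mild extensions of WADs that cover languages such as $(a+b)^*b$. For inputs to Pre, our bound extends to such a class. Call $\mathcal A$ a *DA-automaton* if for every word $v$ there is $k\ge1$ such that $\delta(q,v^kwv^k)=\delta(q,v^k)$ for all states $q$ and all words $w$ over the letters of $v$. These automata recognize the languages of two-variable first-order logic [16], which include all weakly acyclic languages and $(a+b)^*b$.

**Corollary 13.** *Fix $R$ without a register. The minimal DFA of $\mathrm{Pre}_R(L)$ can be computed in polynomial time from a DA-automaton for $L$.*

The proof is in the appendix. The resulting DFA is not claimed to be a DA-automaton.

## 6 A blow-up strictly below exponential

We prove Theorem 2. Let $\Sigma=\{0,1,\#\}$ and $\Phi=0^*10^*\#\{0,1\}^*$. The relation $R_*$ consists of the pairs of equal length

$$(0^m\#y,\ u\#y')\quad\text{with } u\in0^*10^*,\ \ y,y'\in\{0,1\}^*,\ \text{ and } (|u|\ne m\text{ or }y=y').$$

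Let $R'\subseteq R_*$ consist of the pairs with $|u|\ne m$.

A DFA for $R_*$ records which of the two symbols $\#$ it has seen, whether it has seen the $1$ of $u$, whether the symbols $\#$ are misaligned, and whether an error has occurred. Each record changes at most once, so $R_*$ is weakly acyclic.

Let $p$ be the identity relation on $\{0,1\}^*$. It is the residual of $R_*$ by each pair $(0^m\#,u\#)$ with $u\in 0^*10^*$ and $|u|=m$, and so it is abundant. We obtain a register with $y_\sigma=v_\sigma=\sigma$, $W=\{1\}$, $K=\{0,1\}$, $\alpha=\beta_1=p$ and $\beta_0=\emptyset$. Hence $R_*$ is in class 3.

Let $\mathcal A$ be a weakly acyclic DFA for $L$ with at most $n$ states, and let $L(s)$ be the language accepted from state $s$. Put $X=\mathrm{Pre}_{R_*}(L)$ and $X'=\mathrm{Pre}_{R'}(L)$. Let $x=0^m\#y$ with $y\in\{0,1\}^*$. A state $s$ is *useful* for $x$ if

- $s=\delta(q_0,u\#y)$ for some $u\in0^*10^*$ of length $m$; and
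- $xz\notin X'$ for some $z\in L(s)\cap\{0,1\}^*$.

By definition of $R_*$,

$$X^x=(X')^x\cup\bigcup_{s\text{ useful}}\big(L(s)\cap\{0,1\}^*\big).\tag{5}$$

**Lemma 14.** *Let $0<\eta<1/2$, and let $n$ be large enough in terms of $\eta$. If $|y|>\eta n$, then at most $\eta n$ states are useful for $x$.*

*Proof.* Suppose otherwise. For each useful state $j$, choose a witness $w_j=u_j\#yz_j\in L$. Since $xz_j\notin X'$, we have:

> $(\ast)$ In every word of $L\cap\Phi$ of length $|w_j|$, the symbol $\#$ is letter number $m+1$.

Let $h=\lfloor\eta n/2\rfloor$. The words $u_j$ are distinct, so at most $h$ of them fail to end with $0^h$. We discard those. The remaining runs all read $0^h\#y$ from time $m-h$, and thereby reach distinct states. So they are in pairwise distinct states at each time of the *left window* $[m-h..m]$ and of the *right window* $[m+1..m+1+h]$.

Within a window, a run either takes a self-loop or visits $h+1>\eta n/2$ distinct states. Keeping at least a quarter of the runs, we may assume that, in each window, either all runs take a self-loop or none does. In a window without self-loops, some state is visited by at least a fraction $\eta/2$ of the runs, and we keep only those. At least $\eta^3n/32$ runs remain.

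If the left window has no self-loops, let $a_j$ be the time at which run $j$ visits the common state there. Define $b_j$ likewise for the right window. The $a_j$ are pairwise distinct, and so are the $b_j$. All words constructed below belong to $L\cap\Phi$.

*Case 1: self-loops in both windows.* In some $w_j$, repeat a left loop once and delete a right loop. This moves $\#$ and preserves the length, contradicting $(\ast)$.

*Case 2: self-loops on the left only.* Take $b_j<b_{j'}$. Follow $w_j$ up to time $b_j$, taking its left loop $b_{j'}-b_j$ extra times. Then follow $w_{j'}$ from time $b_{j'}$. The result has length $|w_{j'}|$ and contradicts $(\ast)$.

*Case 3: self-loops on the right only.* Take $a_{j'}<a_j$. Follow $w_{j'}$ up to time $a_{j'}$. Then follow $w_j$ from time $a_j$, taking its right loop $a_j-a_{j'}$ extra times. The result has length $|w_j|$ and contradicts $(\ast)$.

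*Case 4: no self-loops.* Apply $(\ast)$ to the word $w_{j'}[0,a_{j'}]\;w_j[a_j,b_j]\;w_{j''}[b_{j''},|w_{j''}|]$. If its length is $|w_{j''}|$, then $a_{j'}=a_j$. Therefore,

$$a_{j'}+(b_j-a_j)=b_{j''}\quad\text{implies}\quad j=j'=j''.\tag{6}$$

In particular, the differences $b_j-a_j$ are pairwise distinct.

Consider the tripartite graph formed by the triangles $(t,\,t+a_j,\,t+b_j)$, for $t\in[1..n]$ and all remaining $j$, where the three coordinates lie in disjoint copies of $\mathbb Z$. It has at most $5n$ vertices. These triangles are edge-disjoint, since each of $a_j$, $b_j$ and $b_j-a_j$ determines $j$. By (6), there are no other triangles. So the graph has at least $3\eta^3n^2/32$ edges, each in exactly one triangle.

By the Ruzsa–Szemerédi theorem [13], a graph on $O(n)$ vertices in which every edge lies in exactly one triangle has $o(n^2)$ edges. This is a contradiction for large $n$. ∎

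*Proof of Theorem 2.* Fix $0<\eta<1/2$. We count the nonempty residuals of $X$. They arise only from words $0^m$ and $0^m\#y$ with $y\in\{0,1\}^*$.

By Lemma 4, the words $0^m$ give $O(n^2)$ residuals. Hence, the words $0^m\#y$ with $|y|\le\eta n$ give $O(n^22^{\eta n})$ residuals.

Now let $|y|>\eta n$. The residual of $X'$ by $0^m\#y$ equals its residual by $0^m\#0^{|y|}$. Applying Lemma 4 twice to $R'$ shows that there are $O(n^4)$ such residuals. By Lemma 14, for large $n$ there are at most $\sum_{i\le\eta n}\binom ni\le(3/\eta)^{\eta n}$ possible sets of useful states.

By (5), we obtain $\mathrm{sc}(X)=O(n^4(3/\eta)^{\eta n})$. Since $\eta$ is arbitrary, $f_{R_*}^{\rm wa}(n)=2^{o(n)}$. ∎

## 7 Examples

Let $\top=(\Sigma\times\Sigma)^*$, and let $\mathrm{Id}$ be the identity relation. In any register, $p\ne\emptyset$ and $\alpha\ne\top$, by (R2).

**Local updates.** The relation $U=\{(xay,xby): x,y\in\{a,b\}^*\}$ lets one process change its state, like a local transition of a broadcast protocol in [3]. It has a register with

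$$y_0=v_0=aa,\quad y_1=v_1=ab,\quad W=\{bb\},\quad K=\Sigma^2,$$

and $p=U$, $\alpha=U\cup\mathrm{Id}$, $\beta_1=\mathrm{Id}$, $\beta_0=\emptyset$. So $f_U^{\rm fin}(n)=2^{\Theta(n)}$. This is a worst-case statement. We do not claim that the hard languages arise during a backward search from an upward-closed set.

**Lexicographic order.** Let $|\Sigma|\ge2$, and let $R_<$ contain $(x,v)$ iff $v$ is lexicographically smaller than $x$. Its residuals are $R_<$, $\top$ and $\emptyset$. A register would have $p=R_<$, and so $v_\sigma=y_\sigma$. For the larger of $y_0$ and $y_1$, we would get $\alpha\cdot(y_\sigma,I)=\top$, contradicting (R1). Hence $R_<$ is in class 2. The smallest words of each length in $L$ form the language $L\setminus\mathrm{Pre}_{R_<}(L)$, which gives the upper bound of [8].

**Summaries versus subsets.** Let $\Sigma=\{a,b,c\}$, and let $\varphi$ replace each $b$ by $a$. Let $E=\{(x,v):\varphi(x)=\varphi(v)\}$ and $D=\top\setminus E$. The relation $E$ has a register with

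$$y_0=v_0=ac,\quad y_1=v_1=aa,\quad W=\{ba\},\quad K=\Sigma^2,$$

and $p=\alpha=\beta_1=E$, $\beta_0=\emptyset$. In contrast, a register of $D$ would have $p=\alpha=D$. Then (R1) would force $\varphi(y_0)=\varphi(y_1)$, which contradicts (R2). So $D$ is in class 2.

Now run the general algorithm of [3, Sect. 4.2] on the two-state deterministic transducer for $D$. It enumerates all reachable sets of pairs formed by a transducer state and a node. The pairs that contain the initial transducer state determine the corresponding residual of $\mathrm{Pre}_E(L)$. By Proposition 8, the algorithm makes $2^{\Omega(n)}$ distinct calls on some finite languages, whereas exploring summaries takes polynomial time.

**WADs versus binary decision diagrams.** Over $\{0,1\}$, let $T$ contain the pairs $(x,0^a10^b)$ such that letter $a+1$ of $x$ is $1$. If all words of $L$ have the same length, then $\mathrm{Pre}_T(L)$ is a disjunction of variables and has linear size. Yet $T$ has a register with $y_\sigma=\sigma$, $v_0=v_1=0$, $W=\{1\}$, $K=\{0\}$, $p=\alpha=T$, $\beta_1=T^{(1,1)}$ and $\beta_0=\emptyset$. Thus, a fixed relation can be linear on ordered binary decision diagrams and exponential on WADs.

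## 8 Conclusion

For a fixed regular length-preserving relation, Pre on weakly acyclic diagrams is either polynomial or almost exponential, and a decidable pattern separates the two cases. On general DFAs there is exactly one further regime, which weak acyclicity eliminates.

Our polynomial has a degree given by a Ramsey number, and we have not tried to optimize it. It would be useful to compute the optimal degree for a given relation. The last example of Section 7 shows that fixed-length languages have a different classification, which we leave open.

## A Missing proofs of Sections 2 and 3

*Proof of Lemma 3.* Consider the nondeterministic automaton over $\Sigma$ with states $P\times\Sigma$. On letter $a$, it moves from $(r,b)$ to $(r^{(a,b')},b')$ for any $b'\in\Sigma$. It has one initial state, whose first component is $R$, and it accepts in $\{p\}\times\Sigma$. Its accepting runs on $x$ correspond bijectively to the words $u$ with $R^{(x,u)}=p$. So $p$ is abundant iff this automaton has unbounded ambiguity.

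By [17], unbounded ambiguity is decidable. It holds iff there are two distinct states $s,s'$, each on some accepting run, and a word $g$ that labels paths $s\to s$, $s\to s'$ and $s'\to s'$. Let $g_1,g_2,g_3$ be the sequences of second components entered along these paths. The first two paths start in the same state and end in different states, so $g_1\ne g_2$. We obtain $(x',u')$ from an initial path to $s$, and $(x'',u'')$ from a path from $s'$ to an accepting state. ∎

*Proof of Proposition 6.* We can compute $P$, $\Lambda$, the inclusions between their elements, and the abundant residuals. We try every choice of $p,\alpha,\beta_0,\beta_1$.

In a register, we may shrink $W$ to one witness for each pair of $\mathrm{prof}(y_0,W)$ and of $\mathrm{prof}(y_1,W)$. This preserves (R2) and (R4). The same applies to $K$ and (R3). So we may assume that $W$ and $K$ are given by lists of $2|P|^2$ words, with repetitions allowed.

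A candidate register is now a tuple of $4+4|P|^2$ words of equal length. A finite automaton can read this tuple in parallel. It maintains the map $r\mapsto r^{(y_\sigma,v)}$ for each $\sigma$ and each component $v$, and it records which components are equal. These data determine whether (R1)–(R4) hold. It remains to test this automaton for emptiness. ∎

## B Missing proofs of Section 5

*Proof of Lemma 11.* Let $w$ be the word. If $|w|\le2N$, take $z=w$ and $k=0$. Otherwise, for $i\in[0..N]$, define an equivalence on the positions $[0..|w|-N]$ by $s\equiv_is'$ iff $w[s,s+i]=w[s',s'+i]$. These $N+1$ equivalences successively refine each other, and each has between $1$ and $N$ classes. So $\equiv_i$ equals $\equiv_{i+1}$ for some $i<N$.

Whenever $s\equiv_is'$, the letters following $s$ and $s'$ therefore agree, and $s+1\equiv_is'+1$ as long as both positions are in range. By the pigeonhole principle, $s\equiv_is'$ for some $s<s'\le N$. Hence $w[s,|w|-N]$ has period $s'-s$. Take $u=w[0,s]$, $y=w[s,s']$, and $k$ maximal. ∎

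*Proof of Corollary 13.* By Proposition 12, it suffices to show that Lemma 4 holds with $\tau=O(n^2)$ for DA-automata. Consider the graph from the proof of that lemma, with each edge labelled by the words $v$ that give rise to it. Let $C$ be a strongly connected component that contains a cycle. We show that its period is at most $|P|$.

By the pigeonhole principle, $C$ contains a walk of $j$ edges, with $1\le j\le|P|$, from some $(r,q)$ to some $(r,q')$. Let $w$ be a label of this walk. Take a closed walk at $(r,q)$ inside $C$ that begins with this walk. Let it have $i$ edges and a label $v$ with prefix $w$.

For some $k\geq 1$, we have $\delta(q,v^kwv^k)=\delta(q,v^k)=q$. Moreover, the pair $(y^{2ki+j},v^kwv^k)$ leads from $r$ to $r$. So there are closed walks of lengths $i$ and $2ki+j$ at $(r,q)$, and the period of $C$ divides $j$. Thus $\pi$ divides $|P|!$, as required. ∎
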